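\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\ee}{\mathrm{e}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\K}{\mathcal K}
\newcommand{\F}{\mathcal F}
\newcommand{\dH}{\mathsf d}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\law}{\mathrm{law}}

\begin{document}

\title{The Cost of Limited Memory in\\ One-Pass Bernoulli Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study noiseless group testing with Bernoulli tests and $k=\Theta(n^\theta)$ defectives among $n$ items, $0<\theta<1$. The decoder reads each test (its pool and its outcome) once, and keeps only $M$ bits between tests. With unlimited memory, the number of tests needed for vanishing error is the threshold $T^*$ of Scarlett and Cevher and of Aldridge. We show that for $M\gg k\log n$ it is $(1+o(1))T^*+\Theta(nk/M)$, with absolute constants in the second term. So in this model the Bernoulli capacity is attained if $M\gg n/\log n$, is strictly reduced if $M$ has order $n/\log n$, and falls to zero if $M\ll n/\log n$. The converse holds for every inclusion probability and needs no computational assumption. For decoders making $R$ passes we prove a weaker statement: no positive rate is achievable if $RM\ll n/\log^2 n$.
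\end{abstract}

\section{Main result}

This paper asks how much a group testing decoder has to remember. There are $n$ items, and a uniformly random set $\K$ of known size $k$ is defective. A test is applied to a pool of items, and is positive exactly when the pool meets $\K$. In a Bernoulli design, each item joins each of $T$ pools independently with probability $p$. Throughout, $k=\Theta(n^\theta)$ for a fixed $\theta\in(0,1)$, $\log$ has base $2$, and $h$ is the binary entropy.

Scarlett and Cevher \cite{sc} (achievability) and Aldridge \cite{aldridge} (converse) showed that, for the best $p$, the number of tests needed for vanishing error probability is asymptotic to
\begin{equation}\label{tstar}
 T^*=\min_{\nu>0}\max\left\{\frac{k\ln k}{\nu\ee^{-\nu}},\ \frac{\log\binom nk}{h(\ee^{-\nu})}\right\}.
\end{equation}
The decoder in this result holds the whole design, whose entropy is of order $n\log^2n$ bits. The answer it produces takes only about $k\log (n/k)$ bits. We determine how far the result can be strengthened to decoders with less memory.

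An \emph{$M$-bit one-pass decoder} has a state taking at most $2^M$ values. It starts in a fixed state $W_0$. On receiving the pool $X_t$ and outcome $Y_t$ of test $t$, it moves to
\[ W_t=f_t(W_{t-1},X_t,Y_t). \]
Its estimate of $\K$ is a function of $W_T$. All these functions are arbitrary, and may depend on $n$, $k$, $p$ and $T$. A free random seed independent of the data would not help, since the best seed can be fixed.

\begin{theorem}\label{main}
Consider noiseless Bernoulli group testing with $k=\Theta(n^\theta)$ and $0<\theta<1$. Fix $\delta\in(0,1)$, and let $M=M(n)\geq1$.
\begin{enumerate}
\item If
\[ T\leq(1-\delta)T^*+10^{-6}\,\frac{nk}{M}, \]
then, for every $p=p(n)$, the error probability of any $M$-bit one-pass decoder stays bounded away from $0$ as $n\to\infty$.
\item If $M/(k\log n)\to\infty$ and
\[ T\geq(1+\delta)T^*+13\,\frac{nk}{M}, \]
then, for a suitable $p$, some $M$-bit one-pass decoder has error probability tending to $0$.
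\end{enumerate}
\end{theorem}

We have not optimised the two constants. The point of the theorem is that the cost of memory is additive, and that its order is found with no logarithmic loss. Both features are needed to locate the memory at which capacity is lost.

To state this in terms of rates, call $\log\binom nk/T$ the rate of a scheme. The threshold \eqref{tstar} corresponds to the capacity
\begin{equation}\label{cap}
 C(\theta)=\max_{\nu>0}\min\left\{\frac{\nu\ee^{-\nu}}{\ln2}\,\frac{1-\theta}{\theta},\ h(\ee^{-\nu})\right\}.
\end{equation}
Let $C_M(\theta)$ be the supremum of the rates at which Bernoulli tests and $M$-bit one-pass decoders can have vanishing error probability. Dividing Theorem \ref{main} through by $\log\binom nk$ gives the following.

\begin{theorem}\label{capthm}
Let $k=\Theta(n^\theta)$ with $0<\theta<1$, and suppose that $(M\log n)/n\to\mu\in[0,\infty]$. If $\mu=0$ then $C_M(\theta)=0$. If $\mu=\infty$ then $C_M(\theta)=C(\theta)$. Otherwise
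\[ \frac{10^{-6}}{(1-\theta)\mu}\ \leq\ \frac1{C_M(\theta)}-\frac1{C(\theta)}\ \leq\ \frac{13}{(1-\theta)\mu}. \]
\end{theorem}

The model charges the decoder for whatever it retains about the pools. This is appropriate when the pools are truly random and arrive with the data, as in learning a disjunction from a stream of random examples. If the design can be consulted for free, the decoder can simply store the $T$ outcomes, and our converse does not apply.

The proof of the converse has three ingredients:
\begin{enumerate}
\item a \emph{swap bound}, which shows that for a burn-in period of order $nk/M$ tests the decoder's state barely notices the exchange of a typical defective for a nondefective (Subsection \ref{secswap});
\item a \emph{typicality converse}, which shows that a constant fraction of the information in those tests is lost (Subsection \ref{sectyp});
\item a \emph{masking converse}, which shows that those tests contribute nothing towards the $k\ln k$ term of \eqref{tstar} (Subsection \ref{secmask}).
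\end{enumerate}
The first is the main new step. The other two extend the arguments of \cite{aldridge} to a decoder that starts with partial knowledge of $\K$.

Section \ref{seccor} discusses related work and draws three further conclusions:
\begin{itemize}
\item The Bernoulli capacity can be reached in one pass with $o(1)$ bits per item.
\item For $p=\Theta(1/k)$ and $T\geq k$, a one-pass decoder needs $TM=\Omega(nk)$ even to find a constant fraction of the defectives.
\item With $R$ passes and $RM=o(n/\log^2n)$, no positive rate is achievable.
\end{itemize}

\section{Notation and algorithms}

\subsection{Group testing notation}

We write $q=1-p$, and $f\simeq g$ for $f=(1+o(1))g$. Put
\[ L=\log\binom nk\simeq k\log\frac nk\simeq(1-\theta)k\log n , \]
and note that $T^*\simeq L/C(\theta)=\Theta(k\log n)$. The entry $X_{it}$ is $1$ if item $i$ is in pool $t$, and $0$ otherwise. We write $X_\K$ for all the entries of defective items; these determine the outcomes. A set of items \emph{satisfies} some tests if, were it the defective set, it would produce their observed outcomes.

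Given a decoder, let $P^t_\K$ be the law of $W_t$ when the defective set is $\K$. A \emph{random swap} is a triple $(\K,i,j)$ with $\K$ uniform, $i$ uniform in $\K$, and $j$ uniform outside $\K$. We then write $\K'=(\K\setminus\{i\})\cup\{j\}$, and note that $(\K',j,i)$ is again a random swap. With $\TV$ denoting total variation distance, define
\[ \Delta_t=\EE\,\TV\big(P^t_\K,P^t_{\K'}\big). \]
In particular $\Delta_0=0$.

\subsection{Distances}

Entropy, mutual information and relative entropy $D$ are in bits. The Hellinger distance $\dH$ is given by
\[ \dH^2(P,Q)=1-\sum_w\sqrt{P(w)Q(w)}. \]
It is a metric, and it cannot increase under data processing. Its square is jointly convex. We also have $\TV^2\leq2\dH^2$ and $D\geq2\dH^2$.

Finally, on the set where $Q(w)<P(w)/2$ we have $P(w)\leq2(P(w)-Q(w))$. Hence
\begin{equation}\label{half}
 P\big\{w:Q(w)<P(w)/2\big\}\leq2\,\TV(P,Q).
\end{equation}

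\subsection{The staggered COMP algorithm}\label{secalg}

The COMP algorithm \cite{chan} keeps the list of items that have not yet appeared in a negative test. It is a one-pass decoder using $n$ bits.

When $p=\Theta(1/k)$, a typical nondefective leaves this list within $O(k)$ tests, after which its memory can be reused. \emph{Staggered COMP} exploits this. It divides the items into \emph{cohorts} of size $B$ (the last possibly smaller), and the tests into \emph{epochs} of length $3k$. The list starts empty. Cohort $b$ is added at the start of epoch $b$, and a listed item is deleted when it appears in a negative test. Once all cohorts have entered, the list contains $\K$.

\section{Proof of main result}

\subsection{Outline of proof}

Achievability is proved in Subsection \ref{secach}. Here we deduce the converse from three inequalities proved in the intervening subsections.

Let $0\leq t\leq T$. If $0<p\leq1/2$, then Lemma \ref{swap} and $\TV^2\leq2\dH^2$ give
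\begin{equation}\label{S}
 \Delta_t^2\leq\frac{1280\,M\,(t+k+1/p)}{k(n-k)}.
\end{equation}
If the error probability tends to $0$, $T\leq n^2$ and $\Delta_t\leq1/4$, then Lemmas \ref{typ} and \ref{mask} give
\begin{align}
 T\,h(q^k)&\geq(1-o(1))L+\frac12\min\Big\{k\log\frac nk,\ t\,kpq^k\log\ee\Big\},\label{Ty}\\
 (T-t)\,pq^{k-1}&\geq(1-o(1))\ln k.\label{Ma}
\end{align}

Suppose that part 1 of Theorem \ref{main} fails, and pass to a subsequence along which the error probability tends to $0$. The decoder has at most $2^M$ outputs, so its success probability is at most $2^M/\binom nk$. Thus $M\geq k$ for large $n$, and so $T\leq n^2$.

\emph{Step 1: no burn-in.} Apply \eqref{Ma} with $t=0$. It gives $pT\to\infty$. It also gives $p\leq k^{-1/2}$ for large $n$, since otherwise its left side is at most $n^2\ee^{-(k-1)/\sqrt k}\to0$. Define $\nu$ by $\ee^{-\nu}=q^k$. Since $p\to0$,
\[ kpq^{k-1}\simeq kpq^k\simeq\nu\ee^{-\nu}. \]
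Now \eqref{Ty} and \eqref{Ma} with $t=0$ give $T\geq(1-o(1))T^*$, which is the converse of \cite{aldridge}. The assumed upper bound on $T$ therefore forces $nk/M=\Omega(T^*)$.

\emph{Step 2: the burn-in.} Put
\[ t_0=\left\lfloor\frac{nk}{30000\,M}\right\rfloor . \]
By Step 1 we have $t_0=\Omega(k\log n)$ and $T=O(t_0)$, so $k+1/p=o(t_0)$. For large $n$,
\begin{equation}\label{assume}
 T\leq(1-\delta)T^*+t_0/30 .
\end{equation}
As $1280/30000<1/16$, inequality \eqref{S} gives $\Delta_t\leq1/4$ at $t=\min\{t_0,T\}$. Then \eqref{Ma} shows that $t_0<T$, and that
\begin{equation}\label{first}
 T-t_0\geq(1-o(1))\frac{k\ln k}{\nu\ee^{-\nu}} .
\end{equation}

\emph{Step 3: the lost information.} Since $\nu\ee^{-\nu}\leq1/\ee$, inequalities \eqref{assume} and \eqref{first} imply $T^*>\ee k\ln k$ for large $n$. Evaluating the maximum in \eqref{tstar} at the parameter value $1$ then gives $T^*\leq L/h(1/\ee)<1.06L$. From \eqref{assume} and $t_0<T$ we obtain
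\[ t_0<T\leq\tfrac{30}{29}T^*<1.1L. \]

By \eqref{Ty}, it follows that $h(q^k)>0.9$, so $q^k\in[0.3,0.7]$. On this interval $x\log(1/x)\geq0.36$, so $kpq^k\log\ee\geq1/3$ for large $n$. At $t=t_0$ the minimum in \eqref{Ty} is therefore at least $t_0/3$. Using $h\leq1$, we get
\begin{equation}\label{second}
 T-t_0/6\geq(1-o(1))\frac{L}{h(\ee^{-\nu})}.
\end{equation}
Together, \eqref{first} and \eqref{second} give $T\geq(1-o(1))T^*+t_0/6$. This contradicts \eqref{assume}. \hfill$\IEEEQED$

\subsection{The swap bound}\label{secswap}

\begin{lemma}\label{swap}
Let $0<p\leq1/2$. For every $M$-bit one-pass decoder and every $t\leq T$, a random swap satisfies
\[ \EE\,\dH^2\big(P^t_\K,P^t_{\K'}\big)\leq\frac{640\,M\,(t+k+1/p)}{k(n-k)} . \]
\end{lemma}

We will rewrite the entries of item $j$ so that it becomes a twin of $i$, in the sense that $\K$ and $\K'$ explain the data equally well. The rewritten experiment is symmetric in $i$ and $j$, so it suffices to show that the decoder does not notice the rewriting.

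Two tools are needed. The first is a chain rule for Hellinger distance. Inequalities of this kind are due to Jayram \cite{jayram}, and this form appears with a different constant in \cite{foster}. We include a short proof.

\begin{lemma}\label{chain}
Let $P$ and $Q$ be laws of a finite sequence of discrete random variables. Let $P_b$ and $Q_b$ be the conditional laws of the $b$th variable given the earlier ones. Then
\[ \dH^2(P,Q)\leq4\,\EE_P\sum_b\dH^2(P_b,Q_b). \]
\end{lemma}

\begin{IEEEproof}
Work under $P$. Let $\xi_b$ be $\sqrt{Q_b/P_b}$ evaluated at the $b$th variable, and put $\eta_b=\dH^2(P_b,Q_b)$. Conditionally on the past, $\EE\xi_b=1-\eta_b$ and $\EE\xi_b^2\leq1$. Hence $\EE(1-\xi_b)^2\leq2\eta_b$.

Let $\phi(v)=\frac12(2-v)_+^2-\frac12$. This function is nonincreasing and has a $1$-Lipschitz derivative. It satisfies $\phi(1)=0$ and $\phi(v)\geq1-v$. For $0\leq v\leq2$,
\[ \phi(v\xi_b)\leq\phi(v)+(2-v)v(1-\xi_b)+\tfrac12v^2(1-\xi_b)^2 . \]
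The conditional expectation of the right side is at most $\phi(v)+2v\eta_b\leq\phi(v)+4\eta_b$. For $v>2$ the same final bound holds, because $\phi(v\xi_b)\leq\phi(2\xi_b)$ and $\phi(v)=\phi(2)$. By induction,
\[ \dH^2(P,Q)=1-\EE\prod_b\xi_b\leq\EE\,\phi\Big(\prod_b\xi_b\Big)\leq4\,\EE\sum_b\eta_b , \]
as required.
\end{IEEEproof}

The second tool limits how much one state can notice. Fix $\K$ and condition on $X_\K$. The outcomes are then fixed, and the remaining entries are independent Bernoulli$(p)$ variables. Call a test \emph{light} if it contains at most one defective. Let $\F_v$ be the $\sigma$-field generated by the first $v$ pools. For $j\notin\K$ and $s\leq u$, define the events
\begin{align*}
 E^0_{jsu}&=\{X_{jv}=0\text{ for all light }v\in[s,u]\},\\
 E^1_{jsu}&=\{X_{js}=1,\text{ and }X_{jv}=0\text{ for all light }v\in(s,u]\},
\end{align*}
the second only for light $s$. For $a\in\{0,1\}$, put
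\[ d^a_{jsu}=\EE\,\dH^2\Big(\law(W_u\mid\F_{s-1}),\ \law(W_u\mid\F_{s-1},E^a_{jsu})\Big). \]

\begin{lemma}\label{budget}
For every value of $X_\K$, every $u$, and every $s_0\leq u$,
\[ \sum_{j\notin\K}\ \sum_{\text{light }s\leq u}\PP(E^1_{jsu})\,d^1_{jsu}\leq M,
 \qquad \sum_{j\notin\K}\PP(E^0_{js_0u})\,d^0_{js_0u}\leq\frac M2 . \]
\end{lemma}

\begin{IEEEproof}
For $v\leq u$, let $\alpha_{jv}$ be the mutual information between $W_u$ and $X_{jv}$ under the conditional law given $\F_{v-1}$. This is a nonnegative $\F_{v-1}$-measurable random variable. The entries of pool $v$ are independent given $\F_{v-1}$, so
\begin{equation}\label{alpha}
 \sum_{v\leq u}\sum_{j\notin\K}\EE\alpha_{jv}\leq\sum_{v\leq u}I(W_u;X_v\mid\F_{v-1})\leq H(W_u)\leq M .
\end{equation}

Fix $j$ and a light test $s$, and explore the entries of item $j$ as follows. Reveal $X_{js}$, and stop if it is $0$. Otherwise reveal $X_{jv}$ at the subsequent light tests $v\leq u$, stopping after the next $1$. Let $Z$ be the string revealed. Let $G_{sv}$ be the event that $X_{jv}$ is revealed; it is determined by the part $Z_{<v}$ revealed before test $v$.

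The string $Z$ is independent of $\F_{s-1}$, and $E^1_{jsu}$ is the event that $Z$ takes one particular value. Write the mutual information as an average of relative entropies over the values of $Z$, and keep only that value. This gives
\begin{equation}\label{lowerI}
 I(W_u;Z\mid\F_{s-1})\geq2\,\PP(E^1_{jsu})\,d^1_{jsu}.
\end{equation}

Now expand the same mutual information by the chain rule. On $G_{sv}$, test $v$ contributes the information between $W_u$ and $X_{jv}$ given $(\F_{s-1},Z_{<v})$. Off $G_{sv}$ it contributes nothing. Since $X_{jv}$ is independent of $\F_{v-1}$, enlarging the conditioning to $\F_{v-1}$ cannot decrease the average contribution. Hence
\begin{equation}\label{upperI}
 I(W_u;Z\mid\F_{s-1})\leq\sum_{v=s}^u\EE\big[\mathbf 1_{G_{sv}}\alpha_{jv}\big].
\end{equation}

For given $j$ and $v$, the event $G_{sv}$ occurs for at most two values of $s$. These are $s=v$, and the last light $s<v$ with $X_{js}=1$. So summing \eqref{lowerI} and \eqref{upperI} over $s$ and $j$, and using \eqref{alpha}, proves the first inequality.

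For the second, let $Z$ consist of all the $X_{jv}$ with $v\in[s_0,u]$ light. The same two steps give $2\PP(E^0_{js_0u})d^0_{js_0u}\leq\sum_{v\leq u}\EE\alpha_{jv}$, and we sum over $j$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{swap}]
The case $t=0$ is trivial, so let $t\geq1$.

\emph{The twin experiment.} Let $z_1,z_2,\dots$ be fresh independent Bernoulli$(p)$ variables. For each light test $v$, put
\[ x_v=\begin{cases}0&\text{if $v$ contains no defective,}\\ 1&\text{if its only defective is $i$,}\\ z_v&\text{if its only defective is not $i$.}\end{cases} \]
Overwrite $X_{jv}$ by $x_v$ at every light test, leaving the outcomes unchanged. Let $Q$ be the law of $W_t$ on the modified data.

The modified tests are i.i.d., and the entries of items other than $i$ and $j$ are independent Bernoulli$(p)$. Given those entries, there are two cases.
\begin{itemize}
\item If the pool meets $\K\setminus\{i\}$, the outcome is positive, and the entries of $i$ and $j$ are independent Bernoulli$(p)$.
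\item Otherwise, the entries of $i$ and $j$ and the outcome all equal a single Bernoulli$(p)$ variable.
\end{itemize}
This description is symmetric in $i$ and $j$, so $(\K,i,j)$ and $(\K',j,i)$ produce the same $Q$. Both are random swaps, so the triangle inequality gives
\begin{equation}\label{tri}
 \EE\,\dH^2(P^t_\K,P^t_{\K'})\leq4\,\EE\,\dH^2(P^t_\K,Q).
\end{equation}
From now on $\K$ is fixed. By convexity, we may bound the last distance conditionally on $(i,j,X_\K,z)$ and then average.

\emph{Blocks.} Let $m=\lfloor1/(2p)\rfloor$, so that $m\geq1/(4p)$ and $q^m\geq1/2$. The \emph{grid} consists of test $1$ together with the light tests that are numbered $m+1,2m+1,\dots$ among the light tests. Cut $\{1,\dots,t\}$ into blocks by starting a new block at each grid test, and at each light test $v$ with $x_v=1$.

Every block has at most $m$ light tests. Say that a block has type $1$ if it starts at a light test with $x_v=1$, and type $0$ otherwise. On a block $[s,u]$ of type $a$, overwriting has the same effect as conditioning on $E^a_{jsu}$, because the entries are independent.

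For any $u\leq t$, let $s$ and $a$ be the start and type of the block containing $u$, and put $\gamma_u=d^a_{jsu}$. In both experiments the states at the ends of blocks form a Markov chain. Lemma \ref{chain} and data processing therefore give
\begin{equation}\label{blocks}
 \EE\,\dH^2(P^t_\K,Q)\leq4\,\EE\sum_{u=1}^t\gamma_u\,\mathbf 1\{\text{a block ends at }u\}.
\end{equation}

\emph{The cost of one block.} Fix $X_\K$ and $u$, and average over $i$, $j$ and $z$. Let $s_0$ be the last grid test not after $u$.

If the block containing $u$ has type $0$, then it starts at $s_0$, and $\PP(E^0_{js_0u})\geq1/2$. If it has type $1$, then it starts at a light $s\in[s_0,u]$ with $x_s=1$. For each light $s\in[s_0,u]$, the probability that $x_s=1$ is at most $1/k+p$, while $\PP(E^1_{jsu})\geq p/2$. The blocks do not depend on $j$, so Lemma \ref{budget} gives
\begin{equation}\label{Gamma}
 \EE[\gamma_u\mid X_\K]\leq\frac1{n-k}\left(2\cdot\frac M2+\frac{1/k+p}{p/2}\,M\right)
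 =\frac{(3k+2/p)\,M}{k(n-k)}=:\Gamma .
\end{equation}

\emph{Summing over blocks.} Let $\lambda=q^{k-1}(1+(k-1)p)$ be the probability that a test is light. A block ends at $u$ only for one of three reasons.
\begin{itemize}
\item We have $u=t$. This contributes at most $\Gamma$ to the expectation on the right of \eqref{blocks}.
\item Test $u+1$ is in the grid. This event is determined by $X_\K$, and the expected number of such $u<t$ is at most $t\lambda/m\leq4tp\lambda$. By \eqref{Gamma}, the contribution is at most $4tp\lambda\Gamma$.
\item Test $u+1$ is light and $x_{u+1}=1$. Given $i$ and $j$, this event has probability $pq^{k-1}+(k-1)p^2q^{k-1}=p\lambda$. It is independent of $\gamma_u$, which involves $X_\K$ and $z$ only up to test $u$. The contribution is at most $tp\lambda\Gamma$.
\end{itemize}
Thus the right side of \eqref{blocks} is at most $4\Gamma(1+5tp\lambda)$.

If $N\sim\mathrm{Bin}(k+1,p)$, then $(k+1)p\lambda=\EE[N\mathbf 1\{N\leq2\}]\leq2$. Hence $(3k+2/p)p\lambda\leq8$, and
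\[ 4\Gamma(1+5tp\lambda)\leq\frac{4M(3k+2/p+40t)}{k(n-k)} . \]
Substituting this into \eqref{tri} finishes the proof.
\end{IEEEproof}

\subsection{Typicality converse after a burn-in}\label{sectyp}

The typicality bound of \cite{aldridge} allows $h(q^k)$ bits of information per test. We subtract what the decoder has forgotten. The first $t$ tests confine every defective to the COMP list. When $\Delta_t$ is small, however, the state $W_t$ leaves a typical defective almost as uncertain as it was at the start.

\begin{lemma}\label{typ}
Suppose that $k\leq n/2$, $t\leq T$ and $\Delta_t\leq1/2$. Put $b=\min\{\log(n/k),\ tpq^k\log\ee\}$. Then the error probability $\epsilon$ of a one-pass decoder satisfies
\[ T\,h(q^k)\geq(1-\epsilon)L+(1-2\Delta_t)\,kb-4k-1 . \]
\end{lemma}

\begin{IEEEproof}
Let $U$ be the pools and outcomes of the first $t$ tests, and $U'$ those of the rest. Write $W=W_t$. The pools are independent of $\K$, and each outcome has entropy $h(q^k)$. Hence
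\[ I(\K;U)\leq t\,h(q^k),\qquad I(\K;U'\mid W)\leq(T-t)\,h(q^k). \]
The state $W$ is a function of $U$, and the estimate is a function of $(W,U')$. So Fano's inequality gives
\begin{equation}\label{fano}
 (1-\epsilon)L-1\leq I(\K;W,U')\leq T\,h(q^k)-I(\K;U\mid W).
\end{equation}

List the defectives in uniformly random order as $J_1,\dots,J_k$. Then
\[ I(\K;U\mid W)=\sum_{a=0}^{k-1}I(J_{a+1};U\mid W,J_1,\dots,J_a). \]
It suffices to show that each term is at least $(1-2\Delta_t)b-4$.

Fix $a$, and write $A=(J_1,\dots,J_a)$ and $J=J_{a+1}$. Let $P_A$ and $P_{A,J}$ be the laws of $W$ given $A$ and given $(A,J)$. The posterior $\pi$ of $J$ given $(W,A)$ satisfies
\[ \pi(J)=\frac{P_{A,J}(W)}{(n-a)P_A(W)} . \]

Choose an item $j$ uniformly outside $A$, and let $\K''$ be the image of $\K$ under the transposition of $J$ and $j$. Given $(A,J)$, the set $\K''$ is uniform among the $k$-sets containing $A$. If $j\in\K$ then $\K''=\K$. Conditionally on $j\notin\K$, the triple $(\K,J,j)$ is a random swap. So convexity gives
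\[ \EE\,\TV(P_{A,J},P_A)\leq\EE\,\TV(P^t_\K,P^t_{\K''})\leq\Delta_t . \]
By \eqref{half}, we have $\pi(J)\leq2/(n-a)\leq4/n$ with probability at least $1-2\Delta_t$.

Let $\mathcal C$ be the set of items appearing in no negative test among the first $t$. It is a function of $U$, it contains $\K$, and $\EE|\mathcal C|\leq k+n\ee^{-tpq^k}$. Consider the event
\[ \{J\in\mathcal C\text{ and }\pi(J)\leq4/n\}. \]
Its probability $\alpha$ is at least $1-2\Delta_t$. If instead $J$ is redrawn from $\pi$, independently of $U$ given $(W,A)$, its probability is
\[ \beta\leq4\,\EE|\mathcal C|/n\leq8\cdot2^{-b}. \]
The relative entropy between these two joint laws is $I(J;U\mid W,A)$. By data processing, it is at least
\[ \alpha\log(1/\beta)-h(\alpha)\geq(1-2\Delta_t)(b-3)-1\geq(1-2\Delta_t)b-4 , \]
as required.
\end{IEEEproof}

\subsection{Masking converse after a burn-in}\label{secmask}

Aldridge \cite{aldridge}, building on \cite{abj}, obtains a second satisfying set from two failures. One is a defective that is never the only defective in a test. The other is a nondefective that COMP does not remove. We look for these failures only among the tests after time $t$, and use $\Delta_t$ to deal with the earlier tests.

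\begin{lemma}\label{mask}
Fix $\eta\in(0,1)$. Suppose that $t\leq T\leq n^2$ and
\[ (T-t)\,pq^{k-1}\leq(1-\eta)\ln k . \]
Then the error probability of a one-pass decoder satisfies $\epsilon\geq(1-2\Delta_t)/3-o(1)$.
\end{lemma}

\begin{IEEEproof}
Put $N=T-t$, and call the last $N$ tests \emph{late}. A defective is \emph{masked} if it is not the only defective in any late test. A nondefective is \emph{intruding} if it is in no late negative test. We first show that items of both kinds exist with probability $1-o(1)$.

Let $r=pq^{k-1}\leq1/k$. The expected number of masked items is
\[ k(1-r)^N\geq k\,\ee^{-Nr/(1-r)}\geq k^{\eta-o(1)}\to\infty . \]
Two given defectives are both masked with probability $(1-2r)^N\leq(1-r)^{2N}$. So the variance is at most the mean, and Chebyshev's inequality applies.

Let $a=pq^k\leq r$. The expected number of intruding items is $(n-k)(1-a)^N$, which also tends to infinity. For large $n$, two given nondefectives both intrude with probability
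\[ (1-2a+pa)^N\leq(1-a)^{2N}\ee^{2pNa}. \]
If $p\leq k^{-1/2}$, then $pNa\leq k^{-1/2}\ln k$. Otherwise $pNa\leq n^2\ee^{-\sqrt k}$. In both cases $pNa\to0$, so Chebyshev's inequality applies again.

When items of both kinds exist, choose a masked $i$ and an intruding $j$ uniformly. Then $\K'$ satisfies the late tests. By symmetry under permutations of the items, $(\K,i,j)$ is conditionally a random swap. The choice does not involve the first $t$ pools, so given this triple, $W_t$ still has law $P^t_\K$. By \eqref{half}, with probability at least $1-2\Delta_t-o(1)$ the set $\K'$ exists and
\[ P^t_{\K'}(W_t)\geq\tfrac12P^t_\K(W_t). \]

Let $\pi$ be the posterior of the defective set given $W_t$ and the late tests. On the $k$-sets $\mathcal L$ satisfying the late tests, $\pi(\mathcal L)$ is proportional to $P^t_{\mathcal L}(W_t)$. Therefore
\[ \PP\big(\pi(\K)\leq2/3\big)\geq1-2\Delta_t-o(1). \]

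Now let $\hat\K$ be the estimate, and consider the total posterior mass of the sets $\mathcal L$ with $\pi(\mathcal L)\leq2/3$. If $\pi(\hat\K)>2/3$, this mass is $1-\pi(\hat\K)$. Otherwise it is at most $1\leq3(1-\pi(\hat\K))$. Taking expectations gives $\PP(\pi(\K)\leq2/3)\leq3\epsilon$.
\end{IEEEproof}

\subsection{Achievability}\label{secach}

We now prove part 2 of Theorem \ref{main}. Let $\nu$ attain the maximum in \eqref{cap}, and take $p=\nu/k$. Both terms in \eqref{cap} increase for $\nu<\ln2$ and decrease for $\nu>1$. So $\nu\in[\ln2,1]$, and $\nu\ee^{-\nu}\geq\frac12\ln2$.

We use the following result of Scarlett and Cevher \cite{sc}: for this $p$, and $T_2=\lceil(1+\delta/2)T^*\rceil$ tests, some decoder with unlimited memory has vanishing error probability. The posterior is uniform over the satisfying $k$-sets. It follows that, with probability $1-o(1)$, $\K$ is the only $k$-set satisfying these $T_2$ tests.

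Put $B=\lceil M/4\rceil$ and $\ell_1=\lceil2\ln n\rceil$. Run staggered COMP for $\lceil n/B\rceil+\ell$ epochs, where $\ell\leq\ell_1$ is chosen below. Every cohort completes at least $\ell$ epochs, and the number of tests used is at most
\begin{equation}\label{stage1}
 12\,nk/M+3k(\ell+1).
\end{equation}

\emph{The list fits in memory.} The number $V$ of negative tests in an epoch is $\mathrm{Bin}(3k,q^k)$, and $p\,\EE V\to3\nu\ee^{-\nu}>1.03$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every epoch has $pV\geq1$, and hence $q^V\leq1/\ee$. Condition on a value of $(\K,X_\K)$ for which this holds. The nondefectives then behave independently, and each survives $l$ complete epochs with probability at most $\ee^{-l}$.

Put $\rho_l=1.1\ee^{-l}$. By the Chernoff bound, the probability that a given cohort has more than $\rho_lB+20\ln n$ nondefective survivors after $l$ epochs is at most $n^{-2}$. So, with probability $1-o(1)$, this happens for no cohort and no $1\leq l\leq\ell_1$, and no nondefective survives $\ell_1$ epochs.

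On this event the list is, at every moment, the union of:
\begin{itemize}
\item a subset of the cohort that is in its first epoch, if there is one;
\item for each $1\leq l<\ell_1$, at most $\rho_lB$ items from the cohort that has completed $l$ epochs;
\item at most $k+O(\log^2n)$ further items.
\end{itemize}
A set of size at most $B$ has at most $(\ee/\rho)^{\rho B}$ subsets of size at most $\rho B$, for $0<\rho\leq1$. So the logarithm of the number of such lists is at most
\[ B+1.1B\log\ee\sum_{l\geq1}(1+l)\ee^{-l}+O(k\log n)\leq3.4B+o(M)\leq0.9M . \]
The decoder stores the index of its list in this family. If the list ever leaves the family, it enters a failure state.

\emph{Small memory.} Suppose that $M\leq n/\ln^2n$. Take $\ell=\ell_1$ and output the list, which equals $\K$ with probability $1-o(1)$. Here $3k(\ell+1)=o(nk/M)$, so \eqref{stage1} is at most $13nk/M$ for large $n$.

\emph{Large memory.} Suppose that $M>n/\ln^2n$. Take $\ell=\lceil6\ln\ln n\rceil$. Under the conditioning above, the final list $\mathcal S\supseteq\K$ has expected size at most $k+n/\ln^6n$.

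Freeze $\mathcal S$, and read $T_2$ further tests. Record their outcomes, and record each pair (item, test) in which an item of $\mathcal S$ is in the pool. Since $pT_2=O(\log n)$, Markov's inequality shows that there are at most $n/\ln^4n$ such pairs with probability $1-o(1)$. The decoder declares failure if there are more. The record takes $T_2+O(n/\ln^3n)=o(M)$ bits.

Finally, output a $k$-subset of $\mathcal S$ that satisfies these $T_2$ tests. With probability $1-o(1)$ the only such set is $\K$. Since $3k(\ell+1)=o(T^*)$, the total number of tests is at most $(1+\delta)T^*+12nk/M$ for large $n$.

In both cases any surplus tests are ignored. This completes the proof of Theorem \ref{main}. \hfill$\IEEEQED$

\section{Corollaries and related work}\label{seccor}

We continue to assume that $k=\Theta(n^\theta)$ with $0<\theta<1$.

COMP uses one pass and one bit per item, and Aldridge \cite{aldridge} showed that it falls short of capacity. Neither restriction is the cause.

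\begin{corollary}
Every rate below $C(\theta)$ is achievable with Bernoulli tests and a one-pass decoder using $o(n)$ bits.
\end{corollary}

\begin{IEEEproof}
Take $M=\lceil n/\sqrt{\log n}\rceil$ in Theorem \ref{capthm}.
\end{IEEEproof}

This is a statement about memory only. The last step of our decoder is an exhaustive search.

The cost of order $nk/M$ remains if we ask for only some of the defectives.

\begin{corollary}
Let $p=\Theta(1/k)$ and $T\geq k$. If an $M$-bit one-pass decoder outputs a set $\hat\K$ of at most $k$ items, then
\[ \EE|\hat\K\cap\K|=O\left(\frac{TM+k^2}{n}\right). \]
In particular, if $TM=o(nk)$, then it finds $o(k)$ defectives on average.
\end{corollary}

\begin{IEEEproof}
For a random swap, let $\alpha$ be the probability that $i\in\hat\K$ when $W_T\sim P^T_\K$. Let $\beta$ be the same probability when $W_T\sim P^T_{\K'}$. Then $\EE|\hat\K\cap\K|=k\alpha$. Also $\beta\leq k/(n-k)$, since $i$ is uniform outside $\K'$.

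By data processing and Lemma \ref{swap},
\[ (\sqrt\alpha-\sqrt\beta)^2\leq2\,\EE\,\dH^2(P^T_\K,P^T_{\K'})=O\big(TM/(nk)\big). \]
The claim follows from $\alpha\leq2\beta+2(\sqrt\alpha-\sqrt\beta)^2$.
\end{IEEEproof}

An \emph{$R$-pass} decoder reads the same sequence of tests $R$ times, always with at most $2^M$ states. The twin experiment also gives a bound for such decoders, at the price of a logarithmic factor.

\begin{corollary}\label{multi}
If $RM=o(n/\log^2n)$, then no positive rate is achievable with Bernoulli tests and $M$-bit $R$-pass decoders.
\end{corollary}

\begin{IEEEproof}
We use the following result of Jayram \cite{jayram}; see also \cite[Lemma 2]{bgmnw}. Consider a blackboard protocol whose players have independent inputs, each with an original and an alternative law. Switching every player to the alternative law changes the law of the transcript by some amount in $\dH^2$. This amount is at most an absolute constant times the sum of the amounts obtained by switching just one player.

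Suppose that $T=O(k\log n)$ and that the error probability $\epsilon$ tends to $0$. Fano's inequality gives $Th(q^k)\geq(1-o(1))L$ for any decoder, so $p=\Theta(1/k)$. Let $P_\K$ and $Q$ be the laws of the final state in the true and twin experiments. Inequality \eqref{tri} still holds for these laws.

Fix $\eta>0$, and cut the tests into fixed blocks of length $g=\lceil\eta k/\log n\rceil$ (the last possibly shorter). There are $O(\eta^{-1}\log^2n)$ blocks. Given $X_\K$, the states at the ends of blocks, in all passes, form the transcript $\Pi$ of a protocol with one player per block. This transcript has $o(n)$ bits.

The probability that some block contains two light tests with $x_v=1$ is at most $Tgp^2=O(\eta)$. Otherwise, on each block, the twin experiment conditions the light entries of item $j$ on a pattern $e$ with at most one $1$. Let $E_{jbe}$ be this event for block $b$. Let $d_{jbe}$ be the squared Hellinger distance between $\law(\Pi)$ and $\law(\Pi\mid E_{jbe})$, both given $X_\K$. The entries for different pairs $(j,b)$ are independent, so, as in \eqref{alpha} and \eqref{lowerI},
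\[ \sum_{j,b,e}2\,\PP(E_{jbe})\,d_{jbe}\leq H(\Pi)=o(n). \]

Given $X_\K$, a specified pattern with a single $1$ is imposed with probability at most $1/k+p$, and has $\PP(E_{jbe})\geq p/2$. The zero pattern has $\PP(E_{jbe})\geq1/2$. So each pattern is imposed with probability $O(\PP(E_{jbe}))$.

Applying the quoted result and averaging gives $\EE\,\dH^2(P_\K,Q)=O(\eta)+o(1)$. Since $\eta$ is arbitrary, \eqref{tri} gives $\EE\,\TV(P_\K,P_{\K'})\to0$. But the event that the decoder outputs $\K$ shows that this quantity is at least $1-2\epsilon$, a contradiction.
\end{IEEEproof}

Since \cite{aldridge}, the optimal rate over all nonadaptive designs has been found \cite{optimal}. The converse for Bernoulli tests has been extended to weak recovery below the counting bound \cite{nwz}, and low-degree lower bounds give evidence of limits on fast decoding \cite{lowdeg}. See \cite{survey} for a current survey. Those results let the decoder see the whole design. We know of no earlier converse for Bernoulli group testing that depends on the decoder's memory, beyond the space needed to hold the answer.

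The closest methods come from learning and testing on data streams. Memory--sample tradeoffs are known for sparse regression with noise \cite{sd}, sparse mean estimation \cite{bgmnw}, correlation detection \cite{ds}, and sparse classifiers under specially constructed example distributions \cite{bbs}. Recent work treats a range of detection problems \cite{ghps,hds}.

The quantity in \eqref{alpha} is a version of the streaming information cost of Braverman, Garg and Woodruff \cite{bgw}. Its multi-pass extension \cite{bglwwz} removed a logarithmic loss from the bound of Lovett and Zhang \cite{lz} for the needle problem. Our cutting of the stream at planted entries is in the spirit of those two papers. Comparing instances with one witness and with two has a precedent in work on set disjointness \cite{gw}.

Lower bounds for detection commonly measure information under a null distribution with nothing planted. A noiseless group testing decoder need not behave sensibly on such data, so we work under the planted distribution throughout. The twin experiment makes this possible. The stopped exploration in Lemma \ref{budget} handles the inserted ones and the forced zeros together, with no logarithmic loss. Lemmas \ref{typ} and \ref{mask} then turn the resulting product bound into an additive correction to $T^*$.

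Two questions remain open. The first is the exact value of $C_M(\theta)$ when $M\simeq\mu n/\log n$, since Theorem \ref{capthm} gives the loss only up to a constant factor. The second is whether $\log^2n$ can be replaced by $\log n$ in Corollary \ref{multi}. Our proof of Lemma \ref{swap} uses the fact that the decoder cannot foresee where the current block will end, and this may fail on a second pass.

\end{document}
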